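# Exact derivative error rates for online gradient descent with ε-insensitive losses in spline spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare online gradient descent and offline Tikhonov regularization as estimators of the regularized risk minimizer. The kernel is the spline kernel of order $m$ on $[0,1]$, the regularization parameter is fixed, outputs lie in $[-M,M]$, and the loss is the $q$-norm $\varepsilon$-insensitive loss with $1\le q<2$ and $0<\varepsilon<M$. For each derivative of order at most $2m-1$, we find the exact rate of uniform convergence of both methods in the worst case over distributions. The offline method is always minimax optimal. For the $m$-th derivative the online method is polynomially slower, for all deterministic step sizes obeying the usual stability bound and all deterministic averages of the iterates. For cubic splines and $q=1$, the second derivative is learned at rate $T^{-1/3}$ online and $T^{-1/2}$ offline.

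**Keywords and Phrases:** Online learning, reproducing kernel Hilbert space, ε-insensitive loss, derivative estimation, lower bound, spline projection.

**AMS Subject Classification Numbers:** 68Q32, 62G08, 62L20, 41A15.

## 1 Introduction

Let $X=[0,1]$ and $Y=[-M,M]$, and let $z_t=(x_t,y_t)$, $1\le t\le T$, be independent draws from a distribution $\rho$ on $X\times Y$. We work with the loss

$$V(y,s)=(|y-s|-\varepsilon)_+^q,\qquad 1\le q<2,\quad 0<\varepsilon<M,$$

and write $\mathcal E(f)=\int V(y,f(x))\,d\rho$. For an integer $m\ge1$, the *spline kernel* [14] is

$$K(x,x')=\frac1{((m-1)!)^2}\int_0^{\min\{x,x'\}}(x-s)^{m-1}(x'-s)^{m-1}\,ds .$$

Its reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ consists of the functions in $H^m[0,1]$ with $f(0)=\dots=f^{(m-1)}(0)=0$, normed by $\|f\|_K=\|f^{(m)}\|_{L^2}$. Put $K_x=K(x,\cdot)$ and $\kappa^2=K(1,1)$.

Fix $\lambda>0$. The function to be learned and its *offline* estimator are

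$$f_\lambda=\arg\min_{f\in\mathcal H_K}\Big\{\mathcal E(f)+\frac\lambda2\|f\|_K^2\Big\},\qquad 
f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1T\sum_{t=1}^TV(y_t,f(x_t))+\frac\lambda2\|f\|_K^2\Big\}.$$

With $V_2'$ denoting the left derivative in the second variable, the *online* algorithm is

$$f_1=0,\qquad f_{t+1}=(1-\eta_t\lambda)f_t-\eta_tg_tK_{x_t},\qquad g_t=V_2'(y_t,f_t(x_t)).\tag{1.1}$$

Pontil, Ying and Zhou [6] proved that $\mathbb E\|f_{T+1}-f_\lambda\|_K^2=O(T^{-\theta})$ for step sizes of order $t^{-\theta}$, $0<\theta<1$. They stressed that such a bound also gives uniform convergence of derivatives for suitable kernels. They further observed that, for least squares, their online rate in $\mathcal H_K$ nearly equals the offline rate.

We ask how far the norm in their theorem can be strengthened. The RKHS norm controls only $m-1$ derivatives uniformly, although $f_\lambda$, $f_{\mathbf z,\lambda}$ and $f_{T+1}$ all have $2m-1$ bounded derivatives. We show that, in the worst case, the online algorithm keeps its RKHS rate for exactly those $m-1$ derivatives, whereas the offline estimator keeps its rate for the $m$-th derivative as well. We also determine the exact rates for all the remaining derivatives.

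The gap comes from a bias. Suppose that at $m+1$ nearby inputs the loss penalizes negative and positive values in turn. Sampling noise keeps moving the iterate into one of the penalized regions, and the resulting corrections accumulate into a narrow spike in its $m$-th derivative. This happens even when $f_\lambda=0$.

Section 2 states the results. Section 3 proves the online lower bounds, and Section 4 proves the upper bounds and the minimax lower bound.

## 2 Main results

Throughout, $c$ and $C$ denote positive constants depending only on $m,q,M,\varepsilon,\lambda$, and on $\theta,\mu$ when the step sizes (2.4) are used. We write $s_-=\max\{-s,0\}$.

### 2.1 Norms, step sizes and loss functions

Set $\|f\|_{(k)}=\max_{0\le j\le k}\|f^{(j)}\|_{L^\infty[0,1]}$. This is the $\mathcal C^k$ norm whenever $f^{(k)}$ is continuous. Differentiating the kernel gives

$$K_x^{(k)}(s)=(-1)^{k-m}\frac{(x-s)^{2m-1-k}}{(2m-1-k)!}\,\mathbf 1_{\{s<x\}},\qquad m\le k\le 2m-1.\tag{2.1}$$

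If $f=\int K_x\,d\sigma(x)$ for a finite signed measure $\sigma$, then each derivative of $f$ of order at most $2m-2$ vanishes at $0$ or at $1$. For such $f$ and $k\le 2m-1$ we therefore have

$$\|f\|_{(k)}=\|f^{(k)}\|_\infty,\qquad \|f\|_{(m-1)}\le\|f\|_K\le\|f\|_{(m)}\le\|f\|_{(2m-1)}\le|\sigma|(X).\tag{2.2}$$

In the terminology of [6], our loss is $\alpha$-admissible with $\alpha=q-1<1$. We adopt the step size restriction imposed there on such losses.

**Definition 1.** *The step sizes are* admissible *if they are deterministic and*

$$0\le\eta_t\le(\kappa^2+\lambda)^{-1}.\tag{2.3}$$

Admissible step sizes may depend on $T$ and need not be monotone. For $\mu\ge\kappa^2+\lambda$, standard examples are

$$\eta_t=\frac1{\mu t^{\theta}}\quad(0<\theta<1),\qquad\qquad \eta_t=\frac2{\lambda t+2\mu}\quad(\text{the case }\theta=1).\tag{2.4}$$

Given $T$, we write

$$\pi_t=\prod_{j=t+1}^T(1-\eta_j\lambda),\qquad w_t=\eta_t\pi_t,\qquad \tau_T=\pi_0+\sum_{t=1}^T\eta_tw_t .$$

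Note that $\lambda\sum_{t=1}^Tw_t=1-\pi_0\le1$. The next two observations are proved in the appendix.

**Proposition 1.** *For every $\rho$ there is a measurable function $g^*$ such that $|g^*|\le C$, $g^*(z)$ is a subgradient of $V(y,\cdot)$ at $f_\lambda(x)$, and $\zeta(z):=g^*(z)K_x+\lambda f_\lambda$ has mean zero. Moreover:*

*(a) For all real numbers $v_1,\dots,v_T$, we have $\mathbb E\big\|\sum_tv_t\zeta(z_t)\big\|_{(2m-1)}^2\le C\sum_tv_t^2$.*

*(b) Let $d$ be a subgradient of $V(y,\cdot)$ at $s$ minus a subgradient at $s'$, and let $e=d\,(s-s')$. Then $e\ge0$ and $|d|\le4e^{1-1/q}$, where $0^0=1$.*

**Proposition 2.** *Let $u,v\in\mathcal H_K$ satisfy $u=v-\sum_{i=1}^nd_iK_{x_i}$, where $x_i\in X$ and $d_iu(x_i)\ge0$ for all $i$. Then $\|u^{(m)}\|_\infty\le C_m\|v^{(m)}\|_\infty$, with $C_m$ depending only on $m$.*

### 2.2 Lower bounds and matching rates

For $0\le k<m$ set $a_k=b_k=\frac12$. For $m\le k\le2m-1$ set

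$$a_k=\frac12-\Big(\frac1q-\frac12\Big)\frac{k-m+\frac12}{m-\frac12},\qquad 
b_k=\frac12-\Big(\frac1q-\frac12\Big)\frac{k-m}{m-1},$$

with $b_m=\frac12$ also when $m=1$. Then $a_k<b_k$ for $m\le k\le\max\{m,2m-2\}$.

Our main result limits what can be gained by tuning or averaging (1.1).

**Theorem 1.** *For every $T$ there are two finitely supported distributions with the following property. For any admissible step sizes and any deterministic convex combination $\bar f=\sum_{t=1}^{T+1}\gamma_tf_t$, at least one of the two gives*

$$\|\mathbb E\bar f-f_\lambda\|_{(k)}\ge c\,T^{-a_k},\qquad m\le k\le2m-1.$$

This is a bound on the bias. It therefore also holds for $\mathbb E\|\bar f-f_\lambda\|_{(k)}$, and it persists when independent runs of length $T$ are averaged. For the step sizes (2.4), one distribution suffices for infinitely many $T$.

**Theorem 2.** *Let the step sizes be given by (2.4), and let $\phi_T>0$ tend to zero. There is a distribution $\rho$ with $f_\lambda=0$ such that, for infinitely many $T$,*

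$$\|\mathbb Ef_{T+1}-f_\lambda\|_{(k)}\ge\phi_T\,T^{-\theta a_k},\qquad m\le k\le2m-1.$$

The exponents in both lower bounds are attained.

**Theorem 3.** *For every $\rho$, all admissible step sizes and $0\le k\le2m-1$,*

$$\mathbb E\|f_{T+1}-f_\lambda\|_{(k)}\le C\tau_T^{a_k}.$$

*For the step sizes (2.4), the right hand side is at most $CT^{-\theta a_k}$.*

The offline rate is given by the other exponent.

**Theorem 4.** *For $T\ge1$ and $0\le k\le2m-1$,*

$$c\,T^{-b_k}\le\inf_{\hat f}\sup_\rho\mathbb E\|\hat f-f_\lambda\|_{(k)}\le\sup_\rho\mathbb E\|f_{\mathbf z,\lambda}-f_\lambda\|_{(k)}\le C\,T^{-b_k},$$

*where the infimum is over all estimators based on $T$ samples.*

Thus the best worst-case rate of (1.1) over admissible step sizes is exactly $T^{-a_k}$, while the minimax rate is exactly $T^{-b_k}$.

**Example 1.** Take cubic splines ($m=2$) and the support vector regression loss ($q=1$). In $\mathcal H_K$ and in $\mathcal C^1$, both methods achieve $T^{-1/2}$. In $\mathcal C^2$, the offline rate is still $T^{-1/2}$, but the best online rate is $T^{-1/3}$.

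**Example 2.** Take $K(x,x')=\min\{x,x'\}$, so that $m=1$. In the Lipschitz norm, the offline rate is $T^{-1/2}$ and the best online rate is $T^{-(1-1/q)}$. For $q=1$, the worst-case online error does not tend to zero.

These results concern fixed $\lambda$ and arbitrary $\rho$, and our hard distributions are atomic. We do not determine the dependence on $\lambda$ or the rates under density assumptions. The construction behind Theorems 1 and 2 uses $\varepsilon>0$.

### 2.3 Related work

Bounds for $\|f_{T+1}-f_\lambda\|_K$ appear in [6, 9, 15], and the order $1/T$ for the squared distance is standard in strongly convex stochastic optimization [7]. These cover the case $k<m$ of Theorem 3. Strong convergence of online least squares was later sharpened in [3, 11]. For offline methods, rates in Sobolev norms and for derivatives are given in [2, 13], and general losses are treated in [4]. Those results concern norms dominated by the RKHS norm. To our knowledge, neither the exponents above for $k\ge m$ nor the separation of the two methods was known.

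Closest to the mechanism of Theorem 1 is the work of Zhang, Huo, Chen and Xie [16]. They show that nonsmooth stochastic approximation in $\mathbb R^d$ with constant step size $\eta$ can have asymptotic bias of order $\sqrt\eta$. Our problem requires a finite-time bound for every admissible schedule, with a bias that concentrates on a shrinking interval.

Several of our tools are borrowed. The recursion in Section 4.1 refines Lemma 1 of [6] by retaining a dissipation term. The proof of Lemma 2 is modeled on Tanaka's formula for local times. Proposition 2 combines Shadrin's solution of de Boor's conjecture [8] with a known convex hull property of weighted least squares [1].

## 3 Proofs of Theorems 1 and 2

We begin by fixing some constants. Let $r_0=\min\{1,\varepsilon,(M-\varepsilon)/2\}$. Choose $G,G_0,L>0$ such that, on $[-r_0,r_0]$,

- $|V_2'(y,\cdot)|\le G$ for all $y\in Y$;
- $|V_2'(\pm M,\cdot)|\ge G_0$;
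- $V_2'(\pm M,\cdot)$ is $L$-Lipschitz.

The function $\chi(s)=V_2'(M,s)+V_2'(-M,s)$ is nondecreasing and satisfies $|\chi(s)|\le2L|s|$ on this interval. On the same interval,

$$V(\sigma\varepsilon,s)=(\sigma s)_-^q,\qquad\sigma=\pm1.\tag{3.1}$$

Since $q<2$, we can fix $0<r\le r_0$ with $r^{q-2}\ge2L$. Then $F(s):=-\frac14\big(\chi(s)+V_2'(\varepsilon,s)\big)$ satisfies

$$F(s)\ge\tfrac14|s|^{q-1}\quad(-r\le s<0),\qquad\qquad F(s)\ge-\tfrac L2s\quad(|s|\le r).\tag{3.2}$$

Finally, fix $\xi\in(0,\frac14]$ so small that

$$k_1:=K(2\xi,2\xi)\le\min\{\lambda r/G,\ \kappa^2/(2L)\},$$

and put $k_0=K(\xi,\xi)>0$. On $[\xi,2\xi]^2$ we have $0\le K\le k_1$.

Suppose that all inputs lie in $[\xi,2\xi]$, and write $f_t=\sum_xc_t(x)K_x$ with the coefficients produced by (1.1). Then

$$\sum_x|c_t(x)|\le G/\lambda,\qquad |f_t|\le r\ \text{ on }[\xi,2\xi],\qquad |g_t|\le G.\tag{3.3}$$

Indeed, each inequality implies the next, and the first and third at time $t$ give the first at time $t+1$.

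We call $\rho$ a *wall distribution* if it gives mass $\frac14$ to each of $(\xi,M)$, $(\xi,-M)$ and $(\xi,\varepsilon)$, and puts the remaining mass on countably many points $(x,\sigma(x)\varepsilon)$ with distinct $x\in(\xi,2\xi]$ and $\sigma(x)=\pm1$. It contains an *$(h,p)$-comb* if each of the points

$$\big(\xi+jh,\ (-1)^j\varepsilon\big),\qquad j=1,\dots,m,$$

has mass at least $p>0$.

Under a wall distribution, zero minimizes the conditional risk at every input, so $f_\lambda=0$. By (3.1), for $x>\xi$ we always have $\sigma(x)c_t(x)\ge0$. Define

$$\Gamma_t=|g_t|\mathbf 1_{\{x_t>\xi\}},\qquad\beta_t=\mathbb E\Gamma_t,\qquad B_t=\sum_{x>\xi}\mathbb E|c_t(x)|=\sum_{x>\xi}|\mathbb Ec_t(x)|.$$

The updates at $x>\xi$ never cancel, so

$$B_1=0,\qquad B_{t+1}=(1-\eta_t\lambda)B_t+\eta_t\beta_t.\tag{3.4}$$

The first lemma turns a large coefficient into a large derivative.

**Lemma 1.** *Let $f=\sum_xb(x)K_x$ with $\sum_x|b(x)|<\infty$. Suppose that $x$ has distance at least $h$ from $0$, from $1$, and from every other point of the support of $b$. Then $\|f\|_{(k)}\ge c\,h^{2m-1-k}|b(x)|$ for $m\le k\le2m-1$.*

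*Proof.* By (2.1), $f^{(k)}$ is a polynomial of degree at most $2m-1-k$ on each of $(x-h,x)$ and $(x,x+h)$. Markov's inequality for polynomials gives $|f^{(2m-1)}|\le Ch^{-(2m-1-k)}\|f^{(k)}\|_\infty$ on both intervals. The jump of $f^{(2m-1)}$ at $x$ has size $|b(x)|$. □

The second lemma shows that noise forces the coefficients to grow.

**Lemma 2.** *Let $\rho$ be a wall distribution containing an $(h,p)$-comb, and let the step sizes be admissible. Let $N\ge1$ be an integer, put $\delta=N^{-1/q}$ and $W=\{t\ge1:T-N<t\le T\}$, and assume that $\lambda\sum_{t\in W}\eta_t\ge4$.*

*(a) If all inputs lie in $[\xi,\xi+mh]$ and $h^{2m-1}\le\delta^{2-q}$, then $B_{T+1}\ge c\,p\,\delta^{q-1}$.*

*(b) In general,*

$$\delta^{q-1}\le C\Big(\frac{B_{T+1}}p+\delta^{q-2}h^{m-1/2}\max_{t\in W}\mathbb E\|f_t\|_K\Big).$$

*Proof.* Write $B=B_{T+1}$. Since $\lambda\eta_t<1$, there are adjacent intervals $I,J\subseteq W$, with $I$ preceding $J$ and $J$ ending at $T$, on each of which $\lambda\sum\eta_t\in[1,2)$. By (2.3), $1-\eta_t\lambda\ge e^{-C\eta_t}$. Together with (3.4), this gives

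$$c\le\pi_{t-1}\le\pi_t\le1\quad\text{and}\quad B_t\le CB\quad(t\in I\cup J),\qquad\sum_{t\in I\cup J}\eta_t\beta_t\le CB.\tag{3.5}$$

Define

$$Y_t=f_t(\xi),\qquad A_t=\sum_{j=0}^m(-1)^j\binom mjf_t(\xi+jh),\qquad\Lambda=\frac Bp+\delta^{q-2}\max_{t\in I\cup J}\mathbb E|A_t|.$$

We shall prove that

$$\Lambda\ge c\,\delta^{q-1}.\tag{3.6}$$

*Step 1: positive values of $Y_t$ are controlled by $\Lambda$.* Put

$$U_t=\max_{1\le j\le m}\big((-1)^jf_t(\xi+jh)\big)_-\in[0,1].$$

The definition of $A_t$ gives $Y_t\le|A_t|+2^mU_t$. Since $z_t$ is independent of $f_t$, (3.1) gives $\beta_t\ge p\,\mathbb E[U_t^{q-1}\mathbf 1_{\{U_t>0\}}]$. Hence

$$\mathbb E(Y_t)_+\le\mathbb E|A_t|+\frac{C\beta_t}p,\qquad\mathbb P(Y_t>\delta)\le\frac{2\,\mathbb E|A_t|}\delta+\frac{C\beta_t}{p\,\delta^{q-1}}.$$

Using (3.5) and $\delta^{q-2}\ge1$, we obtain

$$\sum_{t\in I\cup J}\eta_t\Big(\mathbb E(Y_t)_++\delta^{q-1}\mathbb P(Y_t>\delta)+\beta_t\Big)\le C\Lambda.\tag{3.7}$$

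*Step 2: the mean of $Y_t$ is bounded below.* We have $Y_{t+1}=(1-\eta_t\lambda)Y_t+\eta_tD_t$, where $D_t=-g_tK(x_t,\xi)$. Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $z_1,\dots,z_{t-1}$. Then

$$\mathbb E_tD_t\ge k_0F(Y_t)-k_1\mathbb E_t\Gamma_t,\qquad\mathbb P_t(|D_t|\ge G_0k_0)\ge\tfrac12.\tag{3.8}$$

The second inequality comes from the samples $(\xi,\pm M)$. By (3.2),

$$\mathbb EY_{t+1}\ge(1-\eta_t\lambda-\eta_tk_0L/2)\,\mathbb EY_t-k_1\eta_t\beta_t.$$

The factor in parentheses lies in $[0,1-\eta_t\lambda]$. Induction using (3.4) therefore yields

$$\mathbb EY_t\ge-k_1B_t\qquad\text{for all }t.\tag{3.9}$$

*Step 3: a convex potential grows while $Y_t\le\delta$.* Let

$$\Theta(s)=2s+\sqrt{s^2+\delta^2}-\delta.$$

This function is convex, with $1\le\Theta'\le3$ and $2s\le\Theta(s)\le3s_+$. Also $\Theta''\ge c/\delta$ on $[-2\delta,2\delta]$. It follows that

$$\Theta(s+v)-\Theta(s)-\Theta'(s)v\ge c\min\{v^2/\delta,|v|\}\qquad(|s|\le\delta,\ v\in\mathbb R).\tag{3.10}$$

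For $|v|\le\delta$ this is Taylor's formula, and convexity extends it to larger $|v|$.

Set $S_t=\pi_{t-1}Y_t$, so that $S_{t+1}=S_t+w_tD_t$. Let $I'=\{t\in I:\lambda\eta_t\ge1/(2N)\}$. Since $|I|\le N$, we have $\lambda\sum_{t\in I'}\eta_t\ge\frac12$. For $t\in I'$ we also have $w_t\ge c/N=c\delta^q$.

Split $\mathbb E_t\Theta(S_{t+1})-\Theta(S_t)$ into the linear term $w_t\Theta'(S_t)\mathbb E_tD_t$ and a nonnegative remainder. By (3.2) and (3.8), the linear term is at least

$$w_t\Big(\tfrac14k_0\delta^{q-1}\mathbf 1_{\{Y_t<-\delta\}}-C(Y_t)_+-C\,\mathbb E_t\Gamma_t\Big).$$

If $t\in I'$ and $|Y_t|\le\delta$, then $|S_t|\le\delta$. In that case (3.8) and (3.10) show that the remainder is at least

$$c\,w_t\min\{w_t/\delta,1\}\ge c\,w_t\delta^{q-1}.$$

Thus, for every $t\in I\cup J$,

$$\mathbb E\Theta(S_{t+1})-\mathbb E\Theta(S_t)\ge c\,\eta_t\delta^{q-1}\,\mathbb P(Y_t\le\delta)\,\mathbf 1_{\{t\in I'\}}-C\eta_t\big(\mathbb E(Y_t)_++\beta_t\big).\tag{3.11}$$

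*Step 4: summation.* By (3.7), some $s\in J$ satisfies $\mathbb E(Y_s)_+\le C\Lambda$. Hence $\mathbb E\Theta(S_s)\le C\Lambda$. At $t_0=\min I$, inequalities (3.5) and (3.9) give $\mathbb E\Theta(S_{t_0})\ge2\,\mathbb ES_{t_0}\ge-C\Lambda$. Summing (3.11) over $t_0\le t<s$ and applying (3.7), we find

$$C\Lambda\ge\mathbb E\Theta(S_s)-\mathbb E\Theta(S_{t_0})\ge c\,\delta^{q-1}-C\Lambda.$$

This proves (3.6).

It remains to bound $A_t$. The integral formula for an $m$-th difference gives

$$|A_t|\le h^{m-1}\int_\xi^{\xi+mh}|f_t^{(m)}(s)|\,ds.$$

By the Cauchy–Schwarz inequality, $|A_t|\le Ch^{m-1/2}\|f_t\|_K$, and (b) follows.

For (a), note that $K_\xi^{(m)}$ vanishes to the right of $\xi$. So (2.1) gives $|f_t^{(m)}|\le Ch^{m-1}\sum_{x>\xi}|c_t(x)|$ on $(\xi,\xi+mh)$. By (3.5), $\mathbb E|A_t|\le Ch^{2m-1}B$ for $t\in I\cup J$. Therefore $\Lambda\le CB/p$, and (a) follows. □

**Proof of Theorem 1.** Put $\delta=T^{-1/q}$ and $h=(\xi/m)\,\delta^{(2-q)/(2m-1)}$. Let $\rho'$ be the wall distribution with an $(h,\frac1{4m})$-comb, and let $\rho''$ be the point mass at $(\xi,M)$. Call an index $t$ *late* if $\lambda\sum_{s<t}\eta_s\ge4$.

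Suppose first that the late indices carry at least half of the weights $\gamma_t$, and take $\rho=\rho'$. For each late $t$, Lemma 2(a) with horizon $t-1$ and $N=T$ gives $B_t\ge c\delta^{q-1}$. At each point of the comb, the coefficients of all iterates have the same sign. So the absolute values of the $m$ comb coefficients of $\mathbb E\bar f$ sum to $\sum_t\gamma_tB_t\ge c\delta^{q-1}$. Since $f_\lambda=0$, Lemma 1 gives

$$\|\mathbb E\bar f-f_\lambda\|_{(k)}\ge c\,h^{2m-1-k}\delta^{q-1}\ge c\,T^{-a_k}.$$

Here we used the identity

$$q\,a_k=q-1+(2-q)\frac{2m-1-k}{2m-1}.\tag{3.12}$$

Otherwise, take $\rho=\rho''$. Then $Y^*=f_\lambda(\xi)$ is the root of the increasing function $s\mapsto\lambda s+k_0V_2'(M,s)$, and it lies in $(0,r]$. With $Y_t=f_t(\xi)$, (1.1) and (3.3) give

$$Y^*-Y_{t+1}=\big(1-\eta_t(\lambda+k_0L_t)\big)(Y^*-Y_t)\qquad\text{for some }L_t\in[0,L].$$

Since $k_0L\le\kappa^2/2$, condition (2.3) shows that this factor is at least $e^{-C\eta_t}$. Hence $Y^*-Y_t>0$ for all $t$, and $Y^*-Y_t\ge c$ whenever $t$ is not late. It follows that $f_\lambda(\xi)-\bar f(\xi)\ge c$. This suffices because $a_k\ge0$. □

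**Proof of Theorem 2.** Take $N=\lceil4\mu T^\theta/\lambda\rceil$ if $\theta<1$, and $N=\lceil(1-e^{-3})T\rceil$ if $\theta=1$. For large $T$, the step size hypothesis of Lemma 2 holds and $T-N\ge cT$.

We use the bounds (4.3) and (4.4) below, whose proofs do not depend on this section. For every wall distribution they give

$$\max_{t\in W}\mathbb E\|f_t\|_K\le CN^{-1/2}=C\delta^{q/2}.$$

Put $h(T)=\gamma\,\delta^{(2-q)/(2m-1)}$. The last term in Lemma 2(b) is then at most $C\gamma^{m-1/2}\delta^{q-1}$. Fix $\gamma>0$ small enough to absorb it. We obtain a constant $c_1>0$ such that

$$B_{T+1}\ge c_1p\,\delta^{q-1}\tag{3.13}$$

for all large $T$ and all wall distributions containing an $(h(T),p)$-comb.

Now choose $p_1,T_1,p_2,T_2,\dots$ in this order, writing $h_n,\delta_n$ for the values at $T_n$. Start with $p_1=1/(16m)$ and $h_0=\xi$. Given $p_n$, take $T_n$ larger than its predecessors and so large that (3.13) applies and

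$$2mh_n\le h_{n-1},\qquad\phi_{T_n}\le p_n/n^2.$$

Then take $0<p_{n+1}\le p_n/2$ with

$$2mp_{n+1}G/\lambda\le\tfrac12c_1p_n\delta_n^{q-1}.$$

Let $\rho$ be the wall distribution with mass $p_n$ at $(\xi+jh_n,(-1)^j\varepsilon)$ for all $n\ge1$ and $1\le j\le m$, and with the leftover mass at $(2\xi,\varepsilon)$.

Let $T=T_n$. An input $x$ of mass $p$ satisfies $\mathbb E|c_{T+1}(x)|\le pG/\lambda$. So the combs of index greater than $n$ account for at most half of the lower bound (3.13). One of the other $mn+1$ inputs in $(\xi,2\xi]$ must therefore satisfy

$$|\mathbb Ec_{T+1}(x)|\ge c\,p_n\delta_n^{q-1}/n.$$

This input has distance at least $h_n/2$ from all the others. Lemma 1 and (3.12) give

$$\|\mathbb Ef_{T+1}\|_{(k)}\ge c\,(p_n/n)\,T^{-\theta a_k},$$

which is at least $\phi_TT^{-\theta a_k}$ for all large $n$. □

## 4 Error rates

Both upper bounds use the Gagliardo–Nirenberg inequality, applied to $u^{(m)}$ on subintervals of length $h$. For $m\le k\le2m-1$, $0<h\le1$ and $p\in\{2,\infty\}$, it reads

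$$\|u^{(k)}\|_\infty\le C\Big(h^{m-k-1/p}\|u^{(m)}\|_{L^p}+h^{2m-1-k}\|u^{(2m-1)}\|_\infty\Big).\tag{4.1}$$

We use $p=2$ for the online algorithm. Offline, Proposition 2 allows $p=\infty$, and this accounts for the difference between $a_k$ and $b_k$.

### 4.1 The online rate

**Proof of Theorem 3.** Put $u_t=f_t-f_\lambda$, $d_t=g_t-g^*(z_t)$ and $e_t=d_tu_t(x_t)\ge0$. Then

$$u_{t+1}=(1-\eta_t\lambda)u_t-\eta_t\big(d_tK_{x_t}+\zeta(z_t)\big).\tag{4.2}$$

The variable $\zeta(z_t)$ is bounded, centered and independent of $u_t$. Hence

$$\mathbb E\|u_{t+1}\|_K^2\le(1-\eta_t\lambda)\mathbb E\|u_t\|_K^2-2\eta_t(1-\eta_t\lambda)\mathbb Ee_t+2\eta_t^2\kappa^2\mathbb Ed_t^2+C\eta_t^2.$$

Since $2-2/q<1$, Proposition 1(b) gives $d_t^2\le C+e_t/2$. By (2.3), $\eta_t\kappa^2\le1-\eta_t\lambda$ and $1-\eta_t\lambda\ge c$. Therefore

$$\mathbb E\|u_{t+1}\|_K^2+c\,\eta_t\mathbb Ee_t\le(1-\eta_t\lambda)\mathbb E\|u_t\|_K^2+C\eta_t^2.$$

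Multiplying by $\pi_t$ and summing, we get

$$\mathbb E\|u_{T+1}\|_K^2+c\sum_{t=1}^Tw_t\mathbb Ee_t\le C\tau_T.\tag{4.3}$$

Unrolling (4.2) gives

$$u_{T+1}=-\pi_0f_\lambda-\sum_tw_td_tK_{x_t}-\sum_tw_t\zeta(z_t).$$

By Proposition 1(b), Hölder's inequality and (4.3),

$$\sum_tw_t\mathbb E|d_t|\le4\Big(\sum_tw_t\Big)^{1/q}\Big(\sum_tw_t\mathbb Ee_t\Big)^{1-1/q}\le C\tau_T^{1-1/q}.$$

Also $\pi_0\le\tau_T$, $\sum_tw_t^2\le\tau_T$ and $\tau_T\le\tau_*:=1+\lambda^{-2}$. Thus (2.2) and Proposition 1(a) yield

$$\mathbb E\|u_{T+1}\|_{(2m-1)}\le C\big(\tau_T+\tau_T^{1-1/q}+\tau_T^{1/2}\big)\le C\tau_T^{1-1/q}.$$

For $k\ge m$, the claimed bound follows from (4.1) with $p=2$ and $h^{m-1/2}=(\tau_T/\tau_*)^{1/q-1/2}$. For $k<m$, it follows from (2.2) and (4.3).

Finally, consider the step sizes (2.4). For large $t$ they satisfy $\eta_t^{-1}-\eta_{t-1}^{-1}\le\lambda/2$, and so

$$(1-\lambda\eta_t)\eta_{t-1}\le(1-\lambda\eta_t/2)^2\eta_{t-1}\le(1-\lambda\eta_t/2)\eta_t.$$

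We have $\tau_t=(1-\lambda\eta_t)\tau_{t-1}+\eta_t^2$. For such $t$ and any $R\ge2/\lambda$, the inequality $\tau_{t-1}\le R\eta_{t-1}$ therefore implies $\tau_t\le R\eta_t$. By induction,

$$\tau_T\le C\eta_T\le CT^{-\theta}.\tag{4.4}$$

This proves the last assertion. □

### 4.2 The offline rate

**Proof of the upper bound in Theorem 4.** Apply Proposition 1 to the empirical distribution. It gives subgradients $\hat g_t$ of $V(y_t,\cdot)$ at $f_{\mathbf z,\lambda}(x_t)$ such that $\lambda f_{\mathbf z,\lambda}=-\frac1T\sum_t\hat g_tK_{x_t}$. Put

$$u=f_{\mathbf z,\lambda}-f_\lambda,\qquad d_t=\hat g_t-g^*(z_t),\qquad e_t=d_tu(x_t)\ge0,\qquad\bar\zeta=\frac1T\sum_t\zeta(z_t).$$

Then

$$\lambda u=-\bar\zeta-\frac1T\sum_td_tK_{x_t}.\tag{4.5}$$

Proposition 2 applies to every realization of (4.5). With Proposition 1(a), it gives

$$\mathbb E\|u\|_{(m)}\le C\,\mathbb E\|\bar\zeta\|_{(m)}\le CT^{-1/2}.$$

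This settles the case $k\le m$.

Let $k>m$, so that $m\ge2$. Taking the inner product of (4.5) with $u$ gives

$$\frac1T\sum_te_t=-\langle\bar\zeta,u\rangle_K-\lambda\|u\|_K^2\le\frac{\|\bar\zeta\|_K^2}{4\lambda}.$$

The right hand side has expectation at most $C/T$. By Proposition 1(b) and Jensen's inequality, $\frac1T\sum_t\mathbb E|d_t|\le CT^{-(1-1/q)}$. So (4.5) and (2.2) yield $\mathbb E\|u\|_{(2m-1)}\le CT^{-(1-1/q)}$. Now apply (4.1) with $p=\infty$ and $h^{m-1}=T^{-(1/q-1/2)}$. □

### 4.3 Optimality of the offline rate

**Proof of the lower bound in Theorem 4.** Let $\xi_0,\dots,\xi_{m-1}\in[0,\frac34]$ be points to be chosen below. For $0\le\nu<1$, let $\rho_\nu$ put mass $(1\pm\nu)/4$ at $(1,\pm M)$ and mass $1/(4m)$ at each $(\xi_j,\pm\varepsilon)$. Under $\rho_0$ we have $f_\lambda=0$. Let $f$ denote $f_\lambda$ under $\rho_\nu$. We shall arrange that, for small $\nu>0$,

$$\|f\|_{(k)}\ge c\,\nu^{2b_k}.\tag{4.6}$$

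The function $V(M,\cdot)+V(-M,\cdot)$ is minimal at zero, and $V(\varepsilon,s)+V(-\varepsilon,s)\ge|s|^q$. Also $\|f\|_K\le C$. Comparing the regularized risks of $f$ and $0$ therefore gives

$$\frac\lambda2\|f\|_K^2+\frac1{4m}\sum_j|f(\xi_j)|^q\le\frac\nu4\big|V(M,f(1))-V(-M,f(1))\big|\le C\nu\|f\|_K.$$

Hence

$$\|f\|_K\le C\nu,\qquad|f(\xi_j)|\le C\nu^{2/q}.\tag{4.7}$$

By Proposition 1, $f=d_*K_1+\sum_jd_jK_{\xi_j}$. Here $d_jf(\xi_j)\le0$, because $V(\pm\varepsilon,\cdot)$ is minimal at zero. Thus $\|f\|_K^2\le d_*f(1)$, which implies $|f(1)|\le\kappa^2|d_*|$. For small $\nu$ we have $|f(1)|\le r_0$. In the notation of Section 3,

$$\lambda d_*=\frac\nu4\big(V_2'(-M,f(1))-V_2'(M,f(1))\big)-\frac14\chi(f(1))\ge\frac{G_0\nu}2-\frac L2\kappa^2|d_*|.$$

So $|d_*|\ge c\nu$.

If $k\le m$, take all $\xi_j=0$. Then $f=d_*K_1$, and (4.6) follows.

If $k>m$, take $\xi_j=\frac12+jh$ with $h^{m-1}=R\nu^{2/q-1}$, where $R$ is a large constant. Let $P$ be the Taylor polynomial of $f$ at $\frac12$ of degree $m-1$. By (4.7), $|f-P|\le C\nu h^{m-1/2}$ at the points $\xi_j$. Therefore

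$$|P(\xi_j)|\le C\nu h^{m-1}\big(R^{-1}+h^{1/2}\big).$$

Lagrange interpolation gives $|f^{(i)}(\frac12)|\le C\nu(R^{-1}+h^{1/2})$ for all $i<m$. On $[0,\frac12]$, the function $f$ is a polynomial of degree at most $2m-1$ whose derivatives of order less than $m$ vanish at $0$. Hermite interpolation now gives

$$|f^{(m)}|\le C\nu\big(R^{-1}+h^{1/2}\big)\quad\text{on }[0,\tfrac12].$$

On the other hand, at $s=\frac12+mh\le\frac34$, formula (2.1) gives $|f^{(m)}(s)|\ge c|d_*|\ge c\nu$.

Consider the backward difference of $f^{(m)}$ at $s$, of order $k-m$ and step $mh$. For small $h$, all its nodes other than $s$ lie in $[0,\frac12]$. Choosing first $R$ large and then $\nu$ small makes its absolute value at least $c\nu$. It is also at most $(mh)^{k-m}\|f^{(k)}\|_\infty$. Hence $\|f\|_{(k)}\ge c\nu h^{m-k}$, which is (4.6).

We finish with Le Cam's two-point argument [12]. Take $\nu=\nu_0T^{-1/2}$ for a small constant $\nu_0<1$. The chi-square divergence of $\rho_\nu$ from $\rho_0$ is $\nu^2/2$, so the Kullback–Leibler divergence of the $T$-fold products is at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. By the triangle inequality, every estimator then has expected error at least $\frac14\|f\|_{(k)}\ge cT^{-b_k}$ under one of the two distributions. □

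## References

[1] A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* **139** (1990), 165–170.

[2] S. Fischer and I. Steinwart, Sobolev norm learning rates for regularized least-squares algorithms, *J. Mach. Learn. Res.* **21** (2020).

[3] Z. C. Guo and L. Shi, Fast and strong convergence of online learning algorithms, *Adv. Comput. Math.* **45** (2019).

[4] I. Kalogridis, Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence, arXiv:2606.22993.

[5] M. Passenbrunner and A. Shadrin, On almost everywhere convergence of orthogonal spline projections with arbitrary knots, arXiv:1308.4824.

[6] M. Pontil, Y. Ying, and D. X. Zhou, Error analysis for online gradient descent algorithms in reproducing kernel Hilbert spaces, preprint.

[7] A. Rakhlin, O. Shamir, and K. Sridharan, Making gradient descent optimal for strongly convex stochastic optimization, *Proceedings of the 29th International Conference on Machine Learning*, 2012.

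[8] A. Yu. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, *Acta Math.* **187** (2001), 59–137.

[9] S. Smale and Y. Yao, Online learning algorithms, *Found. Comput. Math.* **6** (2006), 145–170.

[10] I. Steinwart and A. Christmann, *Support Vector Machines*, Springer, 2008.

[11] P. Tarrès and Y. Yao, Online learning as stochastic approximation of regularization paths: optimality and almost-sure convergence, *IEEE Trans. Inform. Theory* **60** (2014), 5716–5735.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[13] R. Tuo and L. Zou, Asymptotic theory for linear functionals of kernel ridge regression, arXiv:2403.04248.

[14] G. Wahba, *Spline Models for Observational Data*, SIAM, 1990.

[15] Y. Ying and D. X. Zhou, Online regularized classification algorithms, *IEEE Trans. Inform. Theory* **52** (2006), 4775–4788.

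[16] Y. Zhang, D. Huo, Y. Chen, and Q. Xie, Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA, arXiv:2404.06023.

## Appendix

**Proof of Proposition 1.** We use the general representer theorem [10, Theorem 5.8]. For a convex loss of polynomial growth and a bounded measurable kernel with separable RKHS, it provides a measurable selection $g^*(z)$ of subgradients at $f_\lambda(x)$ such that $\lambda f_\lambda=-\int g^*(z)K_x\,d\rho$. Comparison with the zero function gives $\|f_\lambda\|_K^2\le2M^q/\lambda$, so $|g^*|\le C$.

For (a), formula (2.1) shows that, up to sign, the $(2m-1)$-th derivative of $\sum_tv_t\zeta(z_t)$ at $s$ is

$$\sum_tv_t\Big(g^*(z_t)\mathbf 1_{\{x_t>s\}}-\mathbb E\big[g^*(z_t)\mathbf 1_{\{x_t>s\}}\big]\Big).$$

Symmetrize with independent random signs, condition on the sample, and arrange the $x_t$ in decreasing order. The supremum over $s$ is then bounded by the largest absolute partial sum of independent centered variables. Doob's $L^2$ inequality bounds its second moment by $C\sum_tv_t^2$, and (2.2) gives (a).

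For (b), convexity gives $e\ge0$. If $q=1$, then $|d|\le2$. If $q>1$, then

$$V_2'(y,s)=q\big[(s-y-\varepsilon)_+^{q-1}-(y-\varepsilon-s)_+^{q-1}\big],$$

so $|d|\le4|s-s'|^{q-1}$. Multiplying by $|d|^{q-1}$ gives $|d|^q\le4e^{q-1}$. □

**Proof of Proposition 2.** Set $\omega_i=d_i/u(x_i)\ge0$ if $u(x_i)\ne0$, and $\omega_i=\infty$ otherwise. The hypothesis is the first order condition showing that $u$ minimizes

$$\|f-v\|_K^2+\sum_i\omega_if(x_i)^2,$$

where an infinite weight stands for the constraint $f(x_i)=0$.

Fix all weights except $\omega_i$. On the subspace defined by the other constraints, the functional without its $i$-th term equals $\|f-u_0\|_*^2$ plus a constant, for some $u_0$ and an equivalent Hilbert norm $\|\cdot\|_*$. Let $b$ represent evaluation at $x_i$ in this norm. The minimizer is

$$u_0-\frac{\omega_i\,u_0(x_i)}{1+\omega_i\|b\|_*^2}\,b,$$

which lies on the segment joining the minimizers for $\omega_i=0$ and $\omega_i=\infty$.

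Repeating this for each $i$ shows that $u$ is a convex combination of the functions $v-P_Sv$. Here $S\subseteq\{x_1,\dots,x_n\}$, and $P_S$ is the orthogonal projection onto $\operatorname{span}\{K_x:x\in S\}$. It remains to bound $(P_Sv)^{(m)}$. Since $K_0=0$, we may assume that $0\notin S$.

By (2.1), $(P_Sv)^{(m)}$ is the $L^2$ projection of $\psi=v^{(m)}$ onto

$$\mathcal S_0=\operatorname{span}\big\{s\mapsto(x-s)^{m-1}\mathbf 1_{\{s<x\}}:x\in S\big\}.$$

Shadrin's theorem ([8]; see also [5, (1.1)]) states that, on any compact interval, the $L^2$ projection onto splines of degree less than $m$ has $L^\infty$ operator norm at most a constant $C_m'$, whatever the knots.

Extend $\psi$ by zero to $[0,\ell]$, where $\ell\ge2$. The splines on $[0,\ell]$ with simple knots $S$ are the sums of an element of $\mathcal S_0$ and a polynomial of degree less than $m$. Write the projection of $\psi$ onto them as $s_\ell+p_\ell$ accordingly. Then

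$$\|s_\ell+p_\ell\|_\infty\le C_m'\|\psi\|_\infty,\qquad\|p_\ell\|_{L^2[1,\ell]}\le\|\psi\|_{L^2},$$

where the second inequality holds because $s_\ell$ vanishes on $[1,\ell]$. By rescaling, it implies $\|p_\ell\|_{L^\infty[0,\ell]}=O(\ell^{-1/2})$.

The function $s_\ell$ is the projection of $\psi-p_\ell$ onto the fixed finite dimensional space $\mathcal S_0$. It therefore converges uniformly to $(P_Sv)^{(m)}$ as $\ell\to\infty$. Thus $\|(P_Sv)^{(m)}\|_\infty\le C_m'\|v^{(m)}\|_\infty$, and the proposition holds with $C_m=1+C_m'$. □
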